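# A counting proof of the tight sampling and discarding bound for scenario programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discarding some of the constraints of a scenario program lowers its cost and raises its probability of constraint violation. Romao, Margellos and Papachristodoulou determined the distribution of this probability exactly, for a class of fully-supported programs from which any number of support scenarios is removed in a cascade. Their proof constructs a compression set, shows that it is unique, and applies a theorem that rests on a moment problem. We prove the same result by counting. When the sample is part of a finite population, a bijection identifies the number of violated constraints, up to a shift, with an order statistic of a random set of integers. The law of large numbers then gives the theorem. The argument needs no compression set, moment problem or beta integral, and quotes no result of scenario theory.

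## 1. Introduction

A decision computed from data is useful only if it also copes with cases that the data do not contain. The scenario approach (Calafiore and Campi (2005)) quantifies this for optimisation problems with uncertain constraints. It enforces the constraints on $m$ independent samples, called scenarios, and studies the probability that the solution violates a new one. For convex programs in $d$ variables, Campi and Garatti (2008) bounded the tail of this probability by a binomial sum with $d$ terms, with equality for fully-supported programs.

To lower the cost, one may discard $r$ scenarios. The general bounds of Calafiore (2010) and Campi and Garatti (2011) then consist of a sum with $r+d$ terms multiplied by a combinatorial factor. Romao et al. (2023), in work first circulated in 2020, eliminated this factor for a scheme that repeatedly removes the whole support set, so that $r$ is a multiple of $d$. They also gave a condition under which their bound is an equality. The main theorem of Romao et al. (2021, Theorem 7) extends this equality to every $r$.

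The proof of that theorem has two layers. The first builds a set of $r+d$ scenarios and shows that it reproduces the whole cascade, that it is a compression set for an auxiliary mapping, and that no other set of that size is one. The second is the compression theorem of Margellos et al. (2015), which identifies a beta distribution from its moments by the method of Campi and Garatti (2008). The shortest treatment of the second layer known to us is that of Calafiore (2026a). He computes the moments by exchangeability for any rule with a "projective boundary", and then applies the Hausdorff moment theorem and the beta-binomial identity. He verifies the boundary property for the cascade when $d$ divides $r$, and leaves other values of $r$ aside.

Our contribution is to replace both layers by one bijection. We place the sample inside a larger population and ask, one support scenario at a time, which members of the population belong to it. The answers come in uniformly random order, and the final solution is reached at the $(r+d)$-th positive answer. The binomial sum therefore appears directly, as the probability of having received fewer than $r+d$ positive answers after examining a fraction $\epsilon$ of the population. All values of $r$ are handled together.

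Several ingredients have precedents. Violated constraints in a finite population are counted in Gärtner and Welzl (2001) and, with removal, in Gärtner et al. (2016). Calafiore (2026a) regards the sample as a random subset of a larger one. Calafiore (2026b), who also gives bounds for discarded constraints, obtains worst-case risk bounds by letting a finite population grow. That an adaptive order of inspection does not alter the law of what is seen is a classical principle, which underlies the statistically equivalent blocks of Tukey (1947) and Fraser (1951). What we add is an order of inspection that carries out the removal scheme and counts its violations at the same time.

Section 2 describes the scheme and states the theorem. Section 3 contains the proof, and Section 4 closes the paper.

## 2. Problem statement

Let $(\Delta,\mathcal F,\mathbb P)$ be a probability space, and let $\mathcal X\subseteq\mathbb R^d$, $c\in\mathbb R^d$ and $g:\mathbb R^d\times\Delta\to\mathbb R$. For a finite set $J$ of scenarios, put

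$$
z^\star(J)=\operatorname*{argmin}_{x\in\mathcal X}\ c^\top x\quad\text{subject to}\quad g(x,\delta)\le 0\ \text{ for all }\delta\in J. \tag{1}
$$

We say that $x$ *violates* $\delta$ if $g(x,\delta)>0$. The members of a sample are distinguished by their indices and, as is customary, the quantities below are taken to be measurable.

**Definition 1 (Support set)** *The support set of $J$ is* $\operatorname{supp}(J)=\{\delta\in J: z^\star(J\setminus\{\delta\})\ne z^\star(J)\}$.

**Assumption 1** *The minimiser in (1) exists and is unique. The problem is fully-supported: an i.i.d. sample of any size at least $d$ has exactly $d$ support scenarios with probability one.*

**Assumption 2** *With probability one, every subset $C$ of an i.i.d. sample of any size has the following property: if $\delta\in\operatorname{supp}(C)$ and $J\subseteq C\setminus\{\delta\}$, then $z^\star(J)$ violates $\delta$.*

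These are contained in Assumptions 1 and 2 of Romao et al. (2021), our second assumption being the case $k=0$ of theirs. Their convexity and non-empty interior conditions will not be needed.

Let $S=\{\delta_1,\dots,\delta_m\}$ be an i.i.d. sample, ordered by index. The proof is the same if the scenarios are ordered by a fixed measurable total order on $\Delta$. To remove $r$ scenarios, write $r=q_1d+q_2$ with $0\le q_2<d$, and set

$$
\ell=q_1+1,\qquad n_k=d\ \text{ for }0\le k<q_1,\qquad n_{q_1}=q_2 .
$$

The removal scheme starts from $S_0=S$ and computes

$$
S_{k+1}=S_k\setminus\{\text{the } n_k \text{ smallest elements of }\operatorname{supp}(S_k)\},\qquad k=0,\dots,\ell-1. \tag{2}
$$

If $q_2=0$, the last step removes nothing. The final decision and its probability of constraint violation are

$$
x^\star(S)=z^\star(S_\ell),\qquad V(S)=\mathbb P\{\delta\in\Delta: g(x^\star(S),\delta)>0\}.
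$$

The last program can be fully-supported only if $m\ge r+d$, which we assume from now on (see also Remark 4).

**Theorem 2 (Romao et al. (2021), Theorem 7)** *Under Assumptions 1 and 2, for all integers $r\ge0$ and $m\ge r+d$ and every $\epsilon\in(0,1)$,*

$$
\mathbb P^m\{V(S)>\epsilon\}=\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}. \tag{3}
$$

## 3. Main results

The idea can be seen on the problem of finding the shortest interval that contains given points, for which $d=2$ and the support scenarios are the two extreme points. Take the population $\{1,\dots,8\}$ with its natural order, the sample $S=\{2,4,5,7\}$, and $r=1$. Suppose that we can learn $S$ only by asking whether a point belongs to it.

Working inwards from the two ends, we ask about $1$ (no), $2$ (yes), $8$ (no) and $7$ (yes). We now know the support set of $S$, and we discard $2$ as the scheme prescribes. We continue with $3$ (no) and $4$ (yes), and arrive at $x^\star(S)=[4,7]$. The search has ended at positive answer number $r+d=3$. It has taken one question for each of the four points outside $[4,7]$, and one for each of the two endpoints. We show next that the same count holds in general.

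### 3.1. A bijection for finite populations

This subsection involves no probability. Fix an ordered set $T$ of $N\ge m$ scenarios such that, for every $C\subseteq T$:

- **(H1)** if $|C|\ge d$, then $|\operatorname{supp}(C)|=d$;
- **(H2)** if $\delta\in\operatorname{supp}(C)$ and $J\subseteq C\setminus\{\delta\}$, then $z^\star(J)$ violates $\delta$.

We first record two short facts. The first is the observation behind Proposition 1 of Romao et al. (2021), and the second expresses the familiar non-degeneracy of fully-supported programs.

**Proposition 1** *Let $J\subseteq C\subseteq T$ with $|C|\ge d$.*

*a) We have $\operatorname{supp}(C)\cap J\subseteq\operatorname{supp}(J)$.*

*b) If $\operatorname{supp}(C)\subseteq J$, then $\operatorname{supp}(J)=\operatorname{supp}(C)$ and $z^\star(J)=z^\star(C)$.*

**Proof** *Item a).* If $\delta\in\operatorname{supp}(C)\cap J$, then $z^\star(J\setminus\{\delta\})$ violates $\delta$ by (H2), whereas $z^\star(J)$ does not.

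*Item b).* By a) and (H1), every set between $\operatorname{supp}(C)$ and $C$ has support set $\operatorname{supp}(C)$. Deleting the elements of $C\setminus J$ one at a time therefore never changes the minimiser. ∎

Each $m$-element subset $S\subseteq T$ inherits the order of $T$, so (2) applies to it. Let $v(S)$ be the number of scenarios of $T$ that $x^\star(S)$ violates.

**Proposition 2** *There is a bijection $\pi$ from the $m$-element subsets of $T$ to the $m$-element subsets of $\{1,\dots,N\}$ such that $v(S)+d$ is the $(r+d)$-th smallest element of $\pi(S)$.*

**Proof** To *query* a scenario is to ask whether it belongs to $S$. Start with $W=T$ and perform the following steps in rounds $k=0,\dots,\ell$.

1. While $\operatorname{supp}(W)$ contains a scenario that has not been queried, query the smallest such scenario, and delete it from $W$ if the answer is no.
2. If $k<\ell$, delete from $W$ the $n_k$ smallest elements of $\operatorname{supp}(W)$.

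*(The rounds carry out the scheme.)* Suppose that $W\cap S=S_k$ at the start of round $k$, as is the case for $k=0$. Step 1 preserves this equality, so $|W|\ge m-r\ge d$, and it ends with $\operatorname{supp}(W)\subseteq S_k\subseteq W$. By Proposition 1b), $W$ and $S_k$ then have the same support set and the same minimiser. Hence step 2 leaves $W\cap S=S_{k+1}$, and the last round ends with $z^\star(W)=x^\star(S)$.

*(The queries count the violations.)* A scenario is deleted only when it is of support for the current $W$, so by (H2) the final minimiser violates it. The final minimiser violates nothing in the final $W$. Thus exactly $v(S)$ scenarios are deleted. All of them have been queried, and $r$ of them belong to $S$.

By Proposition 1a), a queried scenario stays in $\operatorname{supp}(W)$ until it is deleted. So $W$ never contains more than $d$ queried scenarios, and at the end it contains exactly $d$, all in $S$. The rounds therefore make $v(S)+d$ queries, of which $r+d$ are answered yes. The last answer is yes, since a no leaves at most $d-1$ queried scenarios in $W$. Hence the $(r+d)$-th yes occurs at query number $v(S)+d$.

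*(The answers determine the sample.)* After the last round, query the remaining scenarios of $T$ in increasing order, and put

$$
\pi(S)=\{t\in\{1,\dots,N\}:\text{the $t$-th answer is yes}\}.
$$

This set has $m$ elements. The procedure consults $S$ only through the answers, so from $\pi(S)$ we can replay it and recover $S$. Thus $\pi$ is an injection between two sets of cardinality $\binom Nm$, and hence a bijection. ∎

In particular, $v(S)+d>n$ exactly when $\pi(S)$ has fewer than $r+d$ elements in $\{1,\dots,n\}$. If $S$ is a uniformly random $m$-element subset of $T$, then $\pi(S)$ is uniform too. Writing $\Pr$ for probabilities that involve this random choice, we obtain

$$
\Pr\{v(S)+d>n\}=\sum_{i=0}^{r+d-1}\frac{\binom ni\binom{N-n}{m-i}}{\binom Nm},\qquad n=0,\dots,N. \tag{4}
$$

### 3.2. From finite populations to independent samples

It remains to let $N$ grow in (4).

**Proof of Theorem 2** Let $T$ be an i.i.d. sample of size $N$. Its finitely many subsets are themselves i.i.d. samples, so (H1) and (H2) hold almost surely. Choose $m$ of the $N$ indices uniformly at random, independently of $T$, and let $S$ consist of the corresponding scenarios. Then $S$, listed by increasing index, has law $\mathbb P^m$, and the other $N-m$ scenarios are i.i.d. and independent of $S$.

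Given $S$, the number of these other scenarios that $x^\star(S)$ violates is binomial with parameters $N-m$ and $V(S)$. It differs from $v(S)$ by at most $m$. Put $Y_N=(v(S)+d)/N$. Chebyshev's inequality gives $Y_N-V(S)\to0$ in probability as $N\to\infty$. Since the law of $V(S)$ does not depend on $N$, it is the limit in distribution of $Y_N$.

On the other hand, applying (4) conditionally on $T$, with $n=\lfloor\epsilon N\rfloor$, gives

$$
\Pr\{Y_N>\epsilon\}=\sum_{i=0}^{r+d-1}\frac{\binom ni\binom{N-n}{m-i}}{\binom Nm}\ \xrightarrow[N\to\infty]{}\ \sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
$$

This proves (3) for every $\epsilon\in(0,1)$ that is not an atom of the law of $V(S)$. Such values are dense, and both sides of (3) are right-continuous in $\epsilon$, so (3) holds throughout $(0,1)$. ∎

The next two remarks concern the scope of the result and are not used in its proof.

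**Remark 3 (Other batch sizes and interim solutions)** The proof uses only that $0\le n_k\le d$ and $\sum_k n_k=r$, so it also covers removing one support scenario at a time. Moreover, the count in Proposition 2 is valid at the end of step 1 of every round $k$, for the same $\pi(S)$, with $r$ replaced by $r_k=\sum_{j<k}n_j$. The sorted elements of $\pi(S)$, divided by $N$, converge in distribution to the order statistics $U_{(1)}<\dots<U_{(m)}$ of $m$ independent uniform variables on $[0,1]$. The violation probabilities of $z^\star(S_0),\dots,z^\star(S_\ell)$ are therefore jointly distributed as $U_{(r_0+d)},\dots,U_{(r_\ell+d)}$.

**Remark 4 (Sample sizes)** Romao et al. (2021) write only $r<m$ in their statement. If the scheme were allowed to leave fewer than $d$ scenarios, both sides of (3) would equal one. Indeed, the remaining scenarios and a fresh one would be contained in a sample of size $d$, all of whose members are of support. By Assumption 2, the fresh scenario would be violated almost surely.

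Like the proofs by moments, ours uses Assumption 2 at all sample sizes. Under Assumption 1, this follows from its validity at any one size $m\ge d+2$. To see this, suppose that it fails for $C$ and $\delta\in\operatorname{supp}(C)$. Among the sets $J\subseteq C\setminus\{\delta\}$ whose minimiser does not violate $\delta$, take one of largest optimal cost and, subject to that, of smallest size. All its members are of support, so $|J|\le d$. The point $z^\star(J)$ violates some $\gamma\in C\setminus\{\delta\}$, as otherwise it would equal both $z^\star(C\setminus\{\delta\})$ and $z^\star(C)$. By uniqueness, $z^\star(J\cup\{\gamma\})$ has a strictly larger cost, so it violates $\delta$. Thus $\delta\in\operatorname{supp}(J\cup\{\gamma,\delta\})$, and the assumption already fails on a set of at most $d+2$ scenarios.

## 4. Conclusion

We have derived the exact sampling-and-discarding formula of Romao et al. (2021) from a bijection and the law of large numbers. The same bijection gives the finite-population formula (4) and the joint law of the interim violation probabilities.

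Assumption 2 is essential to the count, since it keeps a queried scenario in the support set until it is deleted and keeps it violated afterwards. The upper bounds that Romao et al. (2021) obtain without this assumption are separate results and are not treated here. It would be interesting to know whether they also follow from a suitable order of queries.
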